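# A Short Proof for Partial Model Identification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partial model of a system lists the minimal sets of components that activate an action. Assume that enabling more components never makes the action fail. The main result of Sadov *et al.* (2010) states that a depth-first search finds all $r$ minimal sets of an $n$-component system in $O(rn^{r+1})$ trials and runtime. We obtain these bounds from one two-way recursion, which needs no minimization routine, hitting sets or subsumption tests and uses only $O(rn^r)$ trials. We also examine their own search, Prune DFBnB. It is sound and complete, but its printed pseudocode can exceed the stated bound. We prove their trial bound for it when children are explored immediately and in a suitable order.

## 1 INTRODUCTION

Model-based diagnosis needs to know which components an action depends on. When this is not documented, it can be learned by enabling some components and attempting the action. Such trials are expensive, so we want to make few of them.

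Sadov *et al.* (2010) study this problem for actions that never fail because more components are enabled. We take their Theorems 1–3 as their main result: a pruned depth-first search returns exactly the $r$ minimal activating sets, in $O(rn^{r+1})$ trials and runtime, without being told $r$.

In this paper we reach this conclusion by solving the problem first with one component $c$ held enabled. We then retry each answer without $c$. If all the retries succeed, $c$ is irrelevant and we are done. If one fails, disabling $c$ leaves a problem with fewer answers, and this can happen at most $r$ times along a branch. Section 4 contains the whole proof.

Our search differs from theirs, and some change is necessary: **their Theorem 3 is false for the pseudocode as printed.** With a fixed order of components it can make $\Omega(n^3)$ trials when $r=1$. Section 5 shows this, and proves what does hold for their search. Section 6 shows that the trial bound claimed for their binary search cannot hold for any correct algorithm. Section 4 uses neither of these sections.

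## 2 RELATED WORK

The problem is that of learning a monotone Boolean function from membership queries (Angluin, 1988; Bioch and Ibaraki, 1995). The simplest earlier proof that we know of a comparable bound is that of Algorithm I of Abasi *et al.* (2014). It alternates two procedures. The first disables one component from each known minimal set, in every possible way, until a trial succeeds. The second shrinks the successful set to a minimal one, an idea going back to Valiant (1984). The proof must justify both procedures, show that each set found is new, and sum the costs over the rounds. Methods based on the hitting set tree (Reiter, 1987; Kalyanpur *et al.*, 2007) use the same two procedures.

Our proof uses neither procedure. It has one recursion, whose answers are minimal and distinct by construction, and its cost is found by counting subsets of size less than $r$. The bounds of Abasi *et al.* remain better when the minimal sets are small.

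Another related problem is computing the minimal cut sets of a fault tree. Splitting on one variable, as in Lemma 1 below, is standard there and in the computation of prime implicants (Rauzy, 1993; Coudert and Madre, 1992). The main difference is that those methods are given the function explicitly. What we add is the use of the enabled branch to decide, in at most $r$ trials, whether the disabled branch is needed, together with the resulting count. We have not found this argument in the literature.

## 3 PARTIAL MODEL IDENTIFICATION

A *system* is a set $C=\{c_1,\dots,c_n\}$ of $n\ge1$ components. We fix one action, and write $S+c$ for $S\cup\{c\}$ and $S-c$ for $S\setminus\{c\}$.

**Definition 1** (activating set). *$\Phi(S)$ is true if the action succeeds when exactly the components of $S$ are enabled. We then call $S$* activating. *A* trial *is one evaluation of $\Phi$.*

Our assumptions are those of Sadov *et al.*

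**Assumption 1.** *$C$ is activating, and every superset of an activating set is activating.*

**Definition 2** (identification problem). *Using trials, find all the inclusion-minimal activating sets. Their number $r\ge1$ is not given.*

Runtime counts elementary steps. Sets are stored as $n$-bit vectors, and a trial costs $O(n)$ steps.

In a subproblem, the components of a set $K$ are kept enabled, those of a set $U$ are still open, and the rest are disabled.

**Definition 3** (completion). *For disjoint $K,U\subseteq C$, a* completion *is a set $X\subseteq U$ such that $\Phi(K\cup X)$ is true. $M(K,U)$ is the family of minimal completions.*

The goal is to compute $M(\emptyset,C)$.

## 4 AN ENABLE-FIRST APPROACH

Algorithm 1 presents the search. It starts with Identify$(\emptyset,C)$.

**Algorithm 1** Identify
(**input**: kept components – $K$; **input**: open components – $U$; **output**: $M(K,U)$)

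```
1: if Φ(K ∪ U) = false then return ∅
2: if U = ∅ then return {∅}
3: c ← the first component of U
4: On ← Identify(K + c, U − c)
5: Need ← { X + c : X ∈ On and Φ(K ∪ X) = false }
6: if Need = ∅ then return On
7: return Need ∪ Identify(K, U − c)
```

For instance, let $n=4$ and let the minimal sets be $\{c_3\}$ and $\{c_4\}$. The search enables all four components and then backs up:

1. At $c_4$, the trial $\{c_1,c_2,c_3\}$ succeeds, so $\{\emptyset\}$ is passed up.
2. At $c_3$, the trial $\{c_1,c_2\}$ fails. Line 5 gives $\{c_3\}$, and line 7 adds $\{c_4\}$.
3. At $c_2$ and at $c_1$, both answers survive their retries, so no branch is opened.

The analysis rests on the following lemma.

**Lemma 1.** *Let $c\in U$, $M=M(K,U)$ and $M'=M(K+c,U-c)$.*

*(a) $M'$ consists of the minimal sets among the sets $Y-c$ with $Y\in M$.*

*(b) The members of $M$ that contain $c$ are the sets $X+c$ with $X\in M'$ and $\Phi(K\cup X)$ false.*

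*Proof.* Let $X\subseteq U-c$.

(a) The set $(K+c)\cup X$ is activating exactly when $X+c$ contains some $Y\in M$, that is, when $X$ contains some $Y-c$.

(b) $X+c$ belongs to $M$ exactly when it is minimal among the completions containing $c$, and no completion lies inside $X$. The first condition says that $X\in M'$. By Assumption 1, the second says that $\Phi(K\cup X)$ is false. □

Completeness and soundness follow together.

**Theorem 1.** *Under Assumption 1, Identify$(K,U)$ returns $M(K,U)$.*

*Proof.* We use induction on $|U|$. Line 1 handles the case with no completion, and line 2 handles the remaining case with $U=\emptyset$. Otherwise $On=M'$, so by (b), $Need$ consists of the members of $M$ that contain $c$. If there are none, then $On=M$ by (a). If there are some, line 7 adds the members that avoid $c$, which form $M(K,U-c)$. □

Finally, we count the calls.

**Theorem 2.** *Under Assumption 1, Identify$(\emptyset,C)$ makes at most*
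$$1+(r+2)\,n\sum_{j<r}\binom nj=O(rn^r)$$
*trials and runs in time $O(rn^{r+1})$.*

*Proof.* A call is determined by its depth and by its set $D=C\setminus(K\cup U)$ of disabled components. The call in line 4 keeps $D$ and, by (a), does not increase $|M|$. The call in line 7 adds one component to $D$ and decreases $|M|$, because $Need\neq\emptyset$. Hence $|M|\le r-|D|$ in every call.

A call that reaches line 3 has depth less than $n$. It also has $M\ne\emptyset$, so $|D|<r$. There are therefore at most $n\sum_{j<r}\binom nj\le n(1+n^{r-1})$ such calls. Each accounts for at most $r$ trials in line 5 and two more in line 1 of its subcalls. Only the very first trial is left uncounted. Each also accounts for $O(rn)$ steps, since it handles $O(r)$ sets and the union in line 7 is disjoint. □

This completes the proof of the main result.

## 5 THE PRUNE DFBnB APPROACH

We now turn to the search of Sadov *et al.* It maintains two lists. $Results$ holds the minimal sets among the successful trials, and $CloseList$ holds the maximal sets among the failed ones. Call a set *decided* if it contains a member of $Results$ or lies inside a member of $CloseList$. A decided set stays decided. Algorithm 2 restates their search, which starts with Prune$(C)$.

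**Algorithm 2** Prune
(**input**: state – $S$)

```
1: if some R ∈ Results satisfies R ⊆ S then
2:     for all c ∈ R do Prune(S − c)
3: else if S is undecided then
4:     try S
5:     if it fails then record S in CloseList
6:     else record S in Results; for all c ∈ S do Prune(S − c)
```

There are two ways to schedule it. The *immediate* schedule runs it as written. This agrees with their worked example, which prunes a child using a result found below an earlier sibling. The *stacked* schedule is their printed pseudocode. It pushes $S$ on a stack and runs lines 4–6 when $S$ is popped, unless $S$ has already been tried. They do not prescribe the order of the children. Assumption 1 is in force throughout this section.

### 5.1 Completeness and Soundness

**Lemma 2.** *In either schedule, all subsets of $C$ are decided at termination. In the immediate schedule, all subsets of $S$ are decided when Prune$(S)$ returns.*

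*Proof.* Suppose that such a subset $X$ remains undecided. Let $T\supseteq X$ be a smallest set on which Prune was called (during Prune$(S)$, for the second claim).

If line 2 ran for $T$, then $R\not\subseteq X$, so it made a call on a smaller superset of $X$. Otherwise $T$ was undecided, since a failed superset of $T$ would decide $X$. Hence $T$ was tried. A failure would decide $X$, and so would a success with $T=X$. Thus line 6 made a call on a smaller superset of $X$. Both cases contradict the choice of $T$. □

**Theorem 3.** *In either schedule, the final $Results$ is the family of minimal activating sets. In the immediate schedule, when Prune$(S)$ returns, the members of $Results$ inside $S$ are exactly the minimal activating sets inside $S$.*

*Proof.* A minimal activating set lies in no failed set. Once decided, it therefore contains a member of $Results$, and so equals that member. Any other activating set in question properly contains a minimal one, which excludes it from $Results$. □

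### 5.2 Complexity

The bound $O(rn^{r+1})$ would allow only $O(n^2)$ trials when $r=1$.

**Theorem 4.** *If children are explored in the fixed order $c_1,c_2,\dots$, then either schedule makes $\Omega(n^3)$ trials on an instance with $r=1$.*

*Proof.* Let $n=2m$, let $R=\{c_{m+1},\dots,c_n\}$ be the only minimal set, and put $S_i=\{c_i,\dots,c_n\}$. The search first descends through $S_1,\dots,S_{m+1}=R$. From then on $Results=\{R\}$.

Fix $i<j\le m$ and $d\in R$, and put $T=S_i-c_j-d$. Consider the moment when the search turns to the child $S_i-c_j$ of $S_i$. Every set tried so far is one of $S_1,\dots,S_i$ or lies inside an earlier child $S_i-c_l$, with $i\le l<j$. Neither $S_i-c_j$ nor $T$ is of this kind, so $S_i-c_j$ is untried and $T$ is undecided.

Prune$(T)$ is then called, from line 2 in the immediate schedule and from line 6 in the stacked one. Any failure in between is a different set of size $|T|$, so $T$ is still undecided and gets tried. There are $m\binom m2$ distinct sets $T$. □

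The following choice of order restores the bound.

**Order rule.** *In line 6, once the first successful child has been explored, choose a member $R$ of $Results$ inside it. Explore the remaining children $S-c$ with $c\in R$ before the others.*

**Theorem 5.** *With the immediate schedule and the order rule, Prune DFBnB makes at most $1+r(n+1)(n+n^r)=O(rn^{r+1})$ trials.*

*Proof.* A set $S$ is tried only if it contains no member of $Results$. If it succeeds, Theorem 3 shows that some minimal activating set is first recorded during Prune$(S)$. So every success lies on one of the $r$ chains of calls leading to the minimal sets. There are thus at most $r(n+1)$ successes.

Charge each trial after the first to the nearest enclosing call with a successful trial, say on $S$. The children of $S$ fall into three groups.

1. The children up to and including the first successful one contain no member of $Results$. They cost $S$ at most $n$ trials.
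2. Next comes the branching on the set $R$ of the order rule, followed by any branchings in line 2. Each is on a member of $Results$ recorded by a call that has already returned, since the enclosing calls are on strictly larger sets. By Theorem 3, that member is a minimal activating set. Each branching therefore has at most $n$ branches, and each branch contains fewer minimal sets. This group costs $S$ at most $n^r$ trials.
3. Every subset of $S$ contains $R$ or lies in some $S-c$ with $c\in R$. By Lemma 2 all of them are now decided, so the other children cost no trials.

Each success is thus charged at most $n+n^r$ trials. □

Sadov *et al.* measure runtime by the iterations of their main loop, one for each scheduled set. Theorem 5 gives their runtime bound in that measure. Our bound on elementary steps is for Algorithm 1 only.

## 6 A LOWER BOUND

The next result is a standard adversary argument (Angluin, 1988; Abasi *et al.*, 2014, Section 3.2).

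**Theorem 6.** *Let $n=rt$ with $t\ge2$. Any algorithm that is not given $r$ and is always correct under Assumption 1 makes at least $t^r$ trials on some instance with $r$ minimal sets.*

*Proof.* Let the minimal sets be $r$ disjoint blocks of size $t$. Deleting one component from each block gives $t^r$ failing sets. All proper supersets of such a set $T$ are activating. Making $T$ alone activating therefore preserves Assumption 1 and changes the correct answer. So every such $T$ must be tried. □

For fixed $r$, the $O(n^r)$ trials of Algorithm 1 are thus optimal up to a constant factor. Taking $t=2$ forces $2^{n/2}$ trials with $r=n/2$. Hence no correct algorithm meets the $O(rn^2\log n)$ bound that Sadov *et al.* state for their binary search in their Theorem 6.

## 7 SUMMARY AND FUTURE WORK

Under Assumption 1, one recursion identifies all minimal activating sets in $O(rn^r)$ trials and $O(rn^{r+1})$ steps. Its proof uses one splitting lemma and the fact that each disabled component eliminates an answer. We also showed that Prune DFBnB is correct, that its printed form can exceed its stated bound, and that it meets the trial bound with the immediate schedule and our order rule.

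Algorithm 1 handles irrelevant components one at a time. A natural next step is to discard them in blocks while keeping the proof equally short.

## REFERENCES

(Abasi *et al.*, 2014) H. Abasi, N. H. Bshouty, and H. Mazzawi. On exact learning monotone DNF from membership queries. In *Algorithmic Learning Theory*, pages 111–124, 2014. arXiv:1405.0792.

(Angluin, 1988) D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.

(Bioch and Ibaraki, 1995) J. C. Bioch and T. Ibaraki. Complexity of identification and dualization of positive Boolean functions. *Information and Computation*, 123(1):50–63, 1995.

(Coudert and Madre, 1992) O. Coudert and J. C. Madre. Implicit and incremental computation of primes and essential primes of Boolean functions. In *Design Automation Conference*, 1992.

(Kalyanpur *et al.*, 2007) A. Kalyanpur, B. Parsia, M. Horridge, and E. Sirin. Finding all justifications of OWL DL entailments. In *International Semantic Web Conference*, 2007.

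(Rauzy, 1993) A. Rauzy. New algorithms for fault trees analysis. *Reliability Engineering and System Safety*, 40(3):203–211, 1993.

(Reiter, 1987) R. Reiter. A theory of diagnosis from first principles. *Artificial Intelligence*, 32(1):57–95, 1987.

(Sadov *et al.*, 2010) V. Sadov, E. Khalastchi, M. Kalech, and G. A. Kaminka. Towards partial (and useful) model identification for model-based diagnosis. In *DX-10*, 2010.

(Valiant, 1984) L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
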